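# A Majority Threshold for Overestimation in Action Candidate Based Clipped Double Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Action candidate based clipped Double Q-learning (Jiang, Xie and Yang, 2021) reduces underestimation by selecting among $K$ of the $N$ actions. Its estimator cannot overestimate more than the single estimator, because it is clipped by a maximum computed from all samples. The learning algorithm instead clips by the maximum of one table, which sees half of the samples. We determine when the guarantee survives this change.

For $N\ge3$ independent variables with equally split samples, it survives if and only if $K>N/2$. For $K\le N/2$ the ratio of the two biases is unbounded, although the additive excess is negligible once $K\ge2\sqrt{N\ln N}$.

Our main result shows that bootstrapping makes the excess large all the way to $K=N/2$. For all large $N$ and every $K\le N/2$, we construct an MDP with independent Gaussian rewards and a nonuniform i.i.d. sampling distribution. On it, the tabular algorithm with any constant step size $\alpha$ overestimates at least $\sqrt2-o(1)$ times as much as Q-learning with the matched step size $\alpha/2$. These biases have order $\sqrt\alpha$, and the example nearly attains an upper bound valid for every $K$. For $K>N/2$, the excess over Q-learning is $O(\alpha)$ on every finite MDP under i.i.d. sampling.

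## Introduction

Q-learning (Watkins and Dayan, 1992) builds its target from the largest of several noisy estimates, so it tends to overestimate (Thrun and Schwartz, 1993). With a constant step size $\alpha$, this bias can have order $\sqrt\alpha$ (Zhang et al., 2024). For a single estimation step, van Hasselt (2013) and Viakhirev, Borodin and Mkrtchian (2026) bound it in terms of variances.

Double Q-learning (van Hasselt, 2010) selects an action with one table and evaluates it with another. Clipped Double Q-learning (Fujimoto, van Hoof and Meger, 2018) also caps the result by the maximum of the selecting table. Both can underestimate, and Ren et al. (2021) show that bootstrapping can turn this into non-optimal fixed points. Weng et al. (2020) give a way to compare a two-table method with Q-learning: double its step size and average its tables. When the optimal policy is unique, Double Q-learning then has the same asymptotic mean-squared error as Q-learning.

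Jiang, Xie and Yang (2021) restrict the selection to the top $K$ actions of the evaluating table. They prove that the expectation of their estimator rises as $K$ falls, while staying between those of the clipped double estimator and the single estimator. An extended version adds an adaptive choice of $K$ (Jiang, Xie and Yang, 2022), and Li et al. (2026) study a different top-$K$ target. The upper bound by the single estimator relies on clipping with the pooled samples, which the learning algorithm does not do. To our knowledge, it has not been determined for which $K$ the algorithm's target obeys that bound.

In this paper we show that the threshold is a strict majority. Each table determines a candidate set. Whenever the two sets meet, the average of the two targets is at most the pooled maximum, and $K>N/2$ forces them to meet. One might expect far fewer candidates to suffice, since independent rankings typically meet by depth of order $\sqrt N$ (Fagin, 1999). For one estimation step this is true up to a small additive error. In an MDP, however, many actions can share a successor and inherit a disagreement between the tables there. We use this to make the candidate sets disjoint for every $K\le N/2$. For large $N$ and a suitable sampling distribution, the algorithm then overestimates almost as much as a Q-learner that discards half of the data.

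## Background

We consider a finite MDP with $N$ actions per state, discount factor $\gamma\in(0,1)$, rewards of finite variance and optimal action values $Q^*$. We write $\|\cdot\|$ for the maximum norm and $B_{(K)}$ for the $K$-th largest coordinate of a vector $B$.

**Action candidate targets.** Let $A,B\in\mathbb R^N$ be the values of the two tables at a state. Each vector ranks the actions. Ties are broken either by index or by an independent uniformly random order for each table. All results hold under both conventions.

Let $\mathcal M^A$ and $\mathcal M^B$ be the top $K$ actions of the two rankings. Let $a$ be the member of $\mathcal M^B$ ranked highest by $A$, and let $b$ be the member of $\mathcal M^A$ ranked highest by $B$. The targets are
$$
y^A=\min\{B_a,\max_iA_i\},\qquad y^B=\min\{A_b,\max_iB_i\}. \tag{1}
$$

**The tabular algorithm.** At step $t$, a state-action pair $x_t$ is drawn independently from a distribution $\nu$ with full support. It yields a reward $r_t$ and a next state $s_t'$. A fair coin picks $C\in\{A,B\}$, and
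$$
Q^C_{t+1}(x_t)=(1-\alpha)Q^C_t(x_t)+\alpha\big(r_t+\gamma\,y_t^C(s_t')\big).
$$
This is the update in Algorithm 1 of Jiang, Xie and Yang (2021), with a constant step size $\alpha\in(0,1]$. All tables start at zero, and $\bar Q_t=(Q^A_t+Q^B_t)/2$.

**Q-learning.** Let $Q_t^{(\beta)}$ denote Q-learning with step size $\beta$ on the same transitions, also started at zero. Each update moves $\bar Q_t$ by $\alpha/2$ times a temporal difference. The matched comparator is therefore $Q^{(\alpha/2)}_t$, as in Weng et al. (2020). It plays the role of the single estimator on the pooled samples. At a given pair $x$, define
$$
\mathrm{bias}_K(\alpha)=\limsup_{t\to\infty}\mathbb E\bar Q_t(x)-Q^*(x),\qquad
\mathrm{bias}_Q(\beta)=\limsup_{t\to\infty}\mathbb EQ^{(\beta)}_t(x)-Q^*(x).
$$

## Estimating the Maximum Expected Value

### Revisiting the Clipping Operation

Let $X_1,\dots,X_N$ be independent integrable variables, and let $\mu^*=\max_i\mathbb EX_i$. The i.i.d. samples of $X_i$ are split into two equal halves, with means $A_i$ and $B_i$. The single estimator is
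$$
\hat\mu_{SE}=\max_i\,(A_i+B_i)/2 .
$$
Jiang, Xie and Yang analyze $\min\{B_a,\hat\mu_{SE}\}$, which is at most $\hat\mu_{SE}$ by definition. Their algorithm uses $y^A$. To measure the effect of this replacement, let
$$
R(N,K)=\sup\frac{\mathbb E[y^A]-\mu^*}{\mathbb E[\hat\mu_{SE}]-\mu^*},
$$
where the supremum is over all distributions and sample sizes for which the denominator is positive.

### The Majority Threshold

**Theorem 1.** *Let $N\ge3$. The inequality $\mathbb E[y^A]\le\mathbb E[\hat\mu_{SE}]$ holds for all instances if and only if $K>N/2$. Moreover,*
$$
R(N,K)=\infty\quad\text{for }K\le N/2,\qquad R(N,K)=1\quad\text{for }N/2<K<N.
$$

Thus, without a majority, no multiple of the single estimator's bias bounds the overestimation. The examples rely on rare events, however. Independence limits the additive excess.

**Theorem 2.** *If the variables have finite variance, then for every $K$,*
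$$
\mathbb E[y^A]-\mathbb E[\hat\mu_{SE}]\le\Big(\sum_i\operatorname{Var}[A_i]\Big)^{1/2}\exp\Big(-\frac{K^2}{2(N+K)}\Big).
$$

If $\operatorname{Var}[A_i]\le\sigma^2$ for all $i$ and $K\ge2\sqrt{N\ln N}$, the excess is at most $\sigma/\sqrt N$. A one-step analysis therefore suggests that a small fraction of the actions is enough. Both theorems are proved in Appendix A.

## The Majority Threshold for Clipped Double Q-learning

### Lower Bound without a Majority

Our main result shows that this suggestion fails under bootstrapping, even for independent Gaussian rewards. Put $\sigma_\alpha=\sqrt{\alpha/(2-\alpha)}$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $N_0$ with the following property. Let $N\ge N_0$, $1\le K\le N/2$ and $\gamma\in(0,1)$. Then there exist*

- *a finite MDP with $N$ actions and deterministic transitions, whose rewards are zero or independent centered Gaussians, so that $Q^*=0$,*
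- *a sampling distribution $\nu$ with full support, a pair $x$ and a number $m\ge1$,*

*such that, for every $\alpha\in(0,1]$ and all sufficiently large $t$,*
$$
\mathbb E\bar Q_t(x)\ge(1-\varepsilon)m\sigma_\alpha,\qquad \mathbb EQ_t^{(\alpha)}(x)\le m\sigma_\alpha. \tag{2}
$$
*Each inequality also holds without the expectation, with probability at least $1-\varepsilon$. Since $\sigma_\alpha\ge\sqrt2\,\sigma_{\alpha/2}$,*
$$
\mathrm{bias}_K(\alpha)\ge(1-\varepsilon)\,\mathrm{bias}_Q(\alpha),\qquad
\mathrm{bias}_K(\alpha)\ge(1-\varepsilon)\sqrt2\;\mathrm{bias}_Q(\alpha/2).
$$

Neither the MDP nor $\nu$ depends on $\alpha$. For large $K$, the construction repeats three operations.

1. A state lowers the value in table $A$ and preserves the value in table $B$.
2. A second state copies this disagreement to at least $K$ actions. These fill all but one place in the candidate set and then lose the selection. The winner is the action with the largest error in $B$, so that error enters the target almost unchecked.
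3. A third state has $K$ actions leading to the second state and $N-K$ leading to its mirror image. Its candidate sets are disjoint, and it passes an inflated value to both tables.

The third operation is the one that cannot be carried out when $K>N/2$.

The excess can change the learned policy. In the construction, $x$ belongs to a root state that no transition enters, and the other root actions terminate with reward zero. Take $\varepsilon\le0.1$ and give one of those actions the sure reward $1.2\,m\sigma_{\alpha/2}$. This makes it optimal and affects no other entry. In the long run, $Q^{(\alpha/2)}_t$ prefers it with probability at least $1-\varepsilon$, while $\bar Q_t$ prefers $x$ with probability at least $1-\varepsilon$.

### Matching Upper Bounds

**Theorem 4.** *Fix a finite MDP and a sampling distribution with full support.*

*(a) For every $K$, $\alpha$ and $x$, we have $\mathrm{bias}_K(\alpha)\le\mathrm{bias}_Q(\alpha)$.*

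*(b) If $K>N/2$, there are $C,\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and all $t$,*
$$
\mathbb E\big\|(\bar Q_t-Q_t^{(\alpha/2)})^+\big\|\le C\alpha .
$$
*In particular, $\mathrm{bias}_K(\alpha)\le\mathrm{bias}_Q(\alpha/2)+C\alpha$.*

Part (a) compares each table with a Q-learner that sees only that table's half of the data. Theorem 3 shows that this bound is tight up to the factor $1-\varepsilon$ for every $K\le N/2$. Part (b) shows that Theorem 3 cannot be extended to $K=\lfloor N/2\rfloor+1$, because for small $\varepsilon$ the excess in (2) over $Q^{(\alpha/2)}_t$ has order $\sqrt\alpha$.

The proof of (b) also gives a repair. If both targets are clipped by $\max_i(A_i+B_i)/2$, then (b) holds for every $K$. Theorems 3 and 4 are proved in Appendices B and C.

## Conclusion

When the action candidate target is clipped by one table, a strict majority of candidates is the threshold for overestimating no more than the pooled method. For the estimator this holds for every $N\ge3$. For the tabular algorithm with constant step size, it holds to leading order for all large $N$.

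The value of $N_0$ given by our proof is very large, and the construction samples the noisy actions rarely. We do not know whether the factor $\sqrt2$ is attained for all $K\le N/2$ under uniform sampling. The results concern random updating and make no claim about the continuous-action variant.

# Supplementary Material

## A. Proof of Theorems on the Estimator

**Property 1.** *The following hold for all $A,B\in\mathbb R^N$.*

*(i) $\min\{B_{(K)},\max_iA_i\}\le y^A\le\min\{\max_iB_i,\max_iA_i\}$, and symmetrically for $y^B$.*

*(ii) $|B_a-A_b|\le\|A-B\|$ and $|y^A-y^B|\le\|A-B\|$.*

*(iii) If $\mathcal M^A\cap\mathcal M^B\ne\emptyset$, then $y^A+y^B\le\max_i(A_i+B_i)$.*

*Proof.* Part (i) holds because $a\in\mathcal M^B$.

For (ii), let $i$ be the top action of $A$. Either $a=i$ or $i\notin\mathcal M^B$. In both cases,
$$B_a\ge B_i\ge A_i-\|A-B\|\ge A_b-\|A-B\|.$$
Symmetry gives the first claim. The second follows because the two maxima in (1) also differ by at most $\|A-B\|$.

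For (iii), $\mathcal M^B$ contains a member of $\mathcal M^A$, so its $A$-highest member $a$ lies in $\mathcal M^A$. Hence $B_a\le B_b$, and $y^A+y^B\le B_a+A_b\le B_b+A_b$. ∎

### A.1 Proof of Theorem 1

**The case $K>N/2$.** The candidate sets always meet, and $y^A$ and $y^B$ have the same law. Property 1(iii) gives $\mathbb E[y^A]\le\mathbb E[\hat\mu_{SE}]$.

All examples below use one sample per half. For $K<N$, let every variable equal $-1$ with probability $q$ and $0$ otherwise. Then $\mu^*=-q$, and both estimators vanish unless at least two samples equal $-1$. Both biases are $q+O(q^2)$, so $R(N,K)=1$.

**The case $2\le K\le N/2$.** Let $p,q\in(0,1/4)$, and define $f\in(0,1)$ by $f^{K-1}=3/4$. Use the following variables.

| Name | Number | Distribution |
|---|---|---|
| leader | $1$ | $1$ with probability $1-q$, otherwise $-1$ |
| rival | $1$ | $1/2$ with probability $p$, otherwise $-1/2$ |
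| fillers | $K-1$ | $p^2$ with probability $f$, otherwise $-2$ |
| zeros | $K-1$ | constant $0$ |
| remaining | $N-2K$ | constant $-3$ |

Here $\mu^*=1-2q$. If the leader has $(A,B)=(1,1)$, both estimators equal $1$. This has probability $\mu^*+q^2$.

If the leader's two samples differ, its pooled mean is $0$. Then $\hat\mu_{SE}\le p^2$ unless both samples of the rival are positive. Since $\hat\mu_{SE}\ge0$ always,
$$
0<\mathbb E[\hat\mu_{SE}]-\mu^*\le4qp^2+O(q^2). \tag{3}
$$

Let I and II be the events that the leader has $(A,B)=(1,-1)$ and $(-1,1)$, respectively. In each, consider the event that all fillers have the pair $(-2,p^2)$ and the rival's signs are opposite to the leader's. Its conditional probability is $p(1-p)f^{K-1}(1-f)^{K-1}$.

- In I, the candidates are the rival and the fillers. The rival is selected, and $y^A=\min\{1/2,1\}=1/2$.
- In II, the candidates are the leader and the fillers. The leader is selected, and $y^A=\min\{1,1/2\}=1/2$.

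Since $\max_iA_i\ge0$, a negative $y^A$ requires a candidate with a negative $B$-value. This is impossible in II. In I, it requires the rival and all fillers to have negative $B$-values. The candidates are then the zeros and the rival, and the rival is selected only if its $A$-value is positive. This has conditional probability $p(1-p)(1-f)^{K-1}$ and gives $y^A=-1/2$. Therefore
$$
\mathbb E[y^A]-\mu^*\ge\tfrac12\,q\,p(1-p)(1-f)^{K-1}(2f^{K-1}-1)-O(q^2).
$$
Divide by (3), let $q\to0$, and then let $p\to0$. The ratio tends to infinity.

**The case $K=1$.** Use the leader, the rival, one zero and $N-3$ constants equal to $-3$. Now $y^A\ge0$ always. The two favorable events give $\mathbb E[y^A]-\mu^*\ge qp(1-p)-O(q^2)$, and (3) still holds. The same limits finish the proof. ∎

### A.2 Proof of Theorem 2

Let $\mathcal D$ be the event that the candidate sets are disjoint. We first show that
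$$
P(\mathcal D)\le2\binom NK\Big/\binom{N+K}K\le2\exp\Big(-\frac{K^2}{N+K}\Big). \tag{4}
$$
We may assume that the coordinates have densities. Indeed, add $\delta U$ to each coordinate for random tie-breaking, or $\delta(U-i)$ to coordinate $i$ for tie-breaking by index, using independent uniform variables $U\in[0,1]$. For small enough $\delta$, the resulting rankings are the tie-broken ones.

By symmetry, $P(\mathcal D)=2P(\mathcal D,\ A_{(K)}<B_{(K)})$. On the latter event, every $i\in\mathcal M^B$ has $A_i<B_{(K)}$.

Put $p_i(u)=P(B_i>u)$, and let $S_K$ be the $K$-th elementary symmetric polynomial. Sum over the possible sets $\mathcal M^B$ and over the member that attains $B_{(K)}=u$. This gives
$$
P\big(A_i<B_{(K)}\text{ for all }i\in\mathcal M^B\big)
=\int_{\mathbb R}\prod_{i=1}^N(1-p_i(u))\Big(-\frac{d}{du}S_K(p(u))\Big)du .
$$
Write $S_K(p(u))=\binom NKv^K$. Maclaurin's inequality gives $v\le N^{-1}\sum_ip_i$. The inequality of arithmetic and geometric means then gives $\prod_i(1-p_i)\le(1-v)^N$. So the integral is at most
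$$
\binom NK\int_0^1(1-v)^NKv^{K-1}dv=\frac{\binom NK}{\binom{N+K}K}\le\Big(\frac N{N+K}\Big)^K,
$$
which proves (4).

Outside $\mathcal D$ we have $(y^A+y^B)/2\le\hat\mu_{SE}$. On $\mathcal D$ we have $(y^A+y^B)/2\le\max_iA_i\le\hat\mu_{SE}+\|A-B\|/2$. The theorem follows from the Cauchy–Schwarz inequality, (4) and $\mathbb E\|A-B\|^2\le2\sum_i\operatorname{Var}[A_i]$. ∎

## B. Proof of the Lower Bound for the Learning Algorithm

We first analyze an acyclic MDP with its errors frozen. We then show that the algorithm tracks these frozen values.

### B.1 Construction

A *network* is an acyclic MDP with three kinds of actions:

- A *zero action* terminates with reward $0$.
- A *noisy action* terminates with a centered Gaussian reward.
- A *link* moves to another state with reward $0$.

Termination means entering an absorbing state with zero rewards, whose table entries stay zero. The root has $N-1$ zero actions and one link $x$, which leads to the *output state*. In our networks, all paths from the root to a given nonterminal state have the same length, called its depth. A noisy action at depth $k$ has reward variance $\gamma^{-2k}$.

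We define *static values* from the leaves upward. A zero action gets $(A,B)=(0,0)$. Each noisy action gets two fresh independent standard normals. A link gets the pair $(y^A,y^B)$ of its destination. Let $W$ be the average of the two static values of $x$.

For Q-learning, the static values are $0$, one standard normal, and the maximum at the destination, respectively. Let $W_Q$ be the resulting value of $x$.

A state is *balanced* if its static targets always satisfy $y^A=y^B\ge0$. We call this common value its *level*.

The state $\operatorname{merge}(s,s')$ has $K$ links to $s$ and $N-K\ge K$ links to $s'$. In each table, its $K$-th largest value equals its largest. By Property 1(i), both of its targets equal
$$
\min\big\{\max\{y^A(s),y^A(s')\},\ \max\{y^B(s),y^B(s')\}\big\}. \tag{5}
$$
In particular, merging balanced states takes the maximum of their levels, and $\operatorname{merge}(s,s)$ copies the level of a balanced state $s$.

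Let $G$ be standard normal, and define $u_j$ by $P(G>u_j)=2^{-j}$. Note that $u_3>1$.

**Lemma 1.** *Let $j\ge3$ and $n=2^j<K\le N/2$. Above any balanced state $s$, one can add nine states with $4n$ noisy actions in total, ending in a balanced state $s^+$ whose level is never below that of $s$. Given all earlier static values, if the level of $s$ is at least $u_j$, then the level of $s^+$ is at least $u_{j+1}$ with probability at least $\rho=(288\,\mathrm e^3)^{-2}$.*

*Proof.* Add the following states.

- State $g$ has one link to $s$, $n$ noisy actions and $N-n-1$ zero actions.
- State $h$ has $n$ noisy actions and $N-n\ge K$ links to $g$.
- States $g'$ and $h'$ are built above $s$ in the same way, with their own noisy actions.
- State $c$ is $\operatorname{merge}(h,h')$.
- State $s^+$ is $\operatorname{merge}(c,\tilde s)$, where $\tilde s$ is obtained by copying $s$ three times.

Every path from $s^+$ to $s$ has length four. By (5), $s^+$ is balanced. Its level is the maximum of the level $u$ of $s$ and the common target of $c$. It remains to treat $u\in[u_j,u_{j+1})$. We use $(1-1/n)^{n-1}\ge1/\mathrm e$.

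*At $g$.* Consider the event that one noisy action has $A>u_{j+1}$ and $0<B<1$, while all other noisy actions have both values below $u_j$. Its probability is
$$
n\cdot\frac1{2n}\cdot P(0<G<1)\cdot(1-1/n)^{2(n-1)}\ge\frac1{6\mathrm e^2}.
$$
At most $n+1\le K$ actions have a positive value in a given table, so all of them belong to that table's candidate set. The distinguished noisy action is therefore in $\mathcal M^B$, and it is the top action of $A$. The link is in $\mathcal M^A$, and it is the top action of $B$. Hence
$$
y^A(g)<1,\qquad y^B(g)=u.
$$

*At $h$.* Consider the event that one noisy action has $B>u_{j+1}$ and $A>1$, all other noisy actions have $B<u_j$, and at least one of these others has $A>u_{j+1}$. Its probability is
$$
n\cdot\frac1{2n}\cdot P(G>1)\cdot(1-1/n)^{n-1}\Big(1-\big(1-\tfrac1{2n}\big)^{n-1}\Big)
\ge\frac12\cdot\frac18\cdot\frac1{\mathrm e}\cdot\frac13=\frac1{48\mathrm e}.
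$$
Suppose that both events occur. Then $\mathcal M^B$ at $h$ consists of the distinguished action and $K-1$ links. The links have $A$-value below $1$, so the distinguished action is selected. Its $B$-value and the clipping value both exceed $u_{j+1}$. Hence $y^A(h)>u_{j+1}$.

The same events at $g'$ and $h'$, with the tables exchanged, give $y^B(h')>u_{j+1}$. The four events are independent of each other and of all earlier values, so they occur together with probability at least $\rho$. By (5), the target of $c$ then exceeds $u_{j+1}$. ∎

We now choose the network for given $N$ and $K\le N/2$. In the rest of this subsection, $o(1)$ is as $N\to\infty$, uniformly in $K$.

**The case $K>\ln N$.** Put $J=\lfloor\log_2(K-1)\rfloor$ and $n_*=K$. A *seed* is a state with one noisy action and $N-1$ zero actions. If both noisy values are positive, both targets equal their minimum. Otherwise both targets are zero, by Property 1(i). So a seed is balanced, and its level exceeds $u_3$ with probability $1/64$.

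Merge $2^{\lceil\log_2J\rceil}$ seeds in a complete binary tree. Then, for $j=3,\dots,J$ in turn, apply Lemma 1 a total of $\lceil J/\rho\rceil$ times. The last state is the output state. Its level is at least $u_{J+1}$, except with probability at most
$$(63/64)^J+J\mathrm e^{-J}=o(1).$$
We have $u_{J+1}=(1+o(1))\sqrt{2\ln K}$. The network has $O(\ln^2K)$ states and $O(K\ln K)$ noisy actions.

**The case $K\le\ln N$.** Put $n_*=N$. The output state has $K$ zero actions and $N-K$ noisy actions. By Property 1(i), both targets are at least $\min\{A_{(K)},B_{(K)}\}\ge0$. For fixed $\delta\in(0,1)$, the number of coordinates of $A$ above $(1-\delta)\sqrt{2\ln N}$ is binomial with mean $N^{2\delta-\delta^2+o(1)}$. It exceeds $K$ with probability $1-o(1)$, and the same holds for $B$.

**Static bounds.** Put $\ell=\sqrt{2\ln n_*}$. In both cases the number of noisy actions is $L=n_*^{1+o(1)}$, and $W_Q$ is the maximum of zero and $L$ standard normals. For every fixed $\delta\in(0,1)$, we conclude that
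$$
\begin{aligned}
&W\ge0, &&P\big(W>(1-\delta)\ell\big)=1-o(1),\\
&\mathbb EW_Q\le\sqrt{2\ln(L+1)}=(1+o(1))\ell,\qquad &&P\big(W_Q<(1+\delta)\ell\big)=1-o(1).
\end{aligned}\tag{6}
$$

**Continuity.** The targets (1) are discontinuous in general. At each non-root state of these networks, however, they are almost surely continuous at the static values, with a value that does not depend on tie-breaking.

At a merge state, this holds because the two continuous bounds in Property 1(i) coincide. At any other non-root state, almost surely, two actions that tie in one table have identical pairs $(A,B)$. Indeed, the noisy values are fresh and have densities, all links share one destination, and links occur together with zero actions only when that destination is balanced. A small perturbation only reorders actions within these classes of identical pairs. It therefore does not change the class of $a$ or of $b$.

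### B.2 Tracking the Static Values

Let $\nu_\eta$ be the sampling distribution proportional to $\eta\in(0,1]$ on noisy actions and to $1$ on all other pairs.

**Lemma 2.** *Fix one of the networks above. Consider any sequence of triples $(\eta,\alpha,t)$ with $\eta\to0$, $\alpha\in(0,1]$ and $\eta\alpha t\to\infty$. Then $\bar Q_t(x)/\sigma_\alpha$ converges in distribution to $W$, and $Q^{(\alpha)}_t(x)/\sigma_\alpha$ converges in distribution to $W_Q$. Their expectations converge as well.*

*Proof.* An *entry* $e$ is a state-action pair together with a table. Let $\nu_e$ be the probability that a step updates it. For an entry at depth $k$, put $Z_t(e)=\gamma^kQ_t(e)/\sigma_\alpha$. Entries of zero actions stay zero. Since the targets are positively homogeneous, the other updates become
$$
\begin{aligned}
Z(e)&\leftarrow(1-\alpha)Z(e)+\sqrt{1-(1-\alpha)^2}\,G&&\text{for a noisy entry},\\
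Z(e)&\leftarrow(1-\alpha)Z(e)+\alpha f_e(Z)&&\text{for a link entry}.
\end{aligned}
$$
Here $G$ is a fresh standard normal, and $f_e$ is the appropriate target at the destination of the link.

Let $z_t$ be the vector of noisy entries. Given the update schedule, its coordinates are independent centered Gaussians. A coordinate updated $n$ times has variance $1-(1-\alpha)^{2n}$. Since $\eta\alpha t\to\infty$, the vector $z_t$ converges in distribution to a standard Gaussian vector $z$.

Let $\Psi_e(z)$ be the static value of entry $e$ when the noisy values are $z$, with ties broken by index. We have $|\Psi_e(z)|\le\|z\|$. By the continuity shown in B.1, $\Psi_e$ is continuous almost everywhere. We prove by induction from the leaves that, along every sequence allowed in the lemma,
$$
Z_t(e)-\Psi_e(z_t)\to0\quad\text{in probability}, \tag{7}
$$
and that $\mathbb EZ_t(e)^2$ is bounded uniformly in $(\eta,\alpha,t)$. Both claims are immediate unless $e$ is a link entry.

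Fix a link entry $e$. Independently of the run, mark each step with probability $\alpha$. Let $\tau$ be the last marked step before $t$ that updates $e$, with $\tau=0$ if there is none. Let $F=f_e(Z_\tau)$, with the tie-breaking of step $\tau$. Unrolling the update and using $Z_0=0$ gives
$$
Z_t(e)=\mathbb E[F\mid\text{the run}]. \tag{8}
$$
The event $\{\tau=s\}$ depends only on the schedule and marks from step $s$ onward, so it is independent of $Z_s$. Also, $|F|$ is at most the largest absolute entry at the destination. By induction $\mathbb EF^2$ is uniformly bounded, and by (8) so is $\mathbb EZ_t(e)^2$.

Next, $P(\tau<t/2)\le(1-\alpha\nu_e)^{\lfloor t/2\rfloor}\to0$. The induction hypothesis holds along every allowed sequence, hence uniformly over times in $[t/2,t]$. By the independence just noted, $Z_\tau(e')-\Psi_{e'}(z_\tau)\to0$ in probability for every entry $e'$ at the destination.

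Finally, let $n_i$ count the updates of a noisy entry $i$ during $[\tau,t)$. A step lies in this interval exactly when no later step before $t$ is a marked update of $e$. Therefore
$$
\mathbb En_i\le\sum_{k\ge0}\nu_i(1-\alpha\nu_e)^k=\frac\eta\alpha .
$$
Conditioning on the schedule and the marks gives
$$
\mathbb E\big(z_t(i)-z_\tau(i)\big)^2\le2\,\mathbb E\big[1-(1-\alpha)^{n_i}\big]\le2\eta\to0 .
$$

Thus $z_t$ and the destination entries at time $\tau$ converge jointly in distribution to $z$ and their static values. By almost sure continuity of the target at those values, $F-\Psi_e(z_t)\to0$ in probability. The second moment bounds upgrade this to convergence in $L^1$. Since $\Psi_e(z_t)$ is determined by the run, (8) and Jensen's inequality give (7).

Applying (7) to the two entries of $x$ gives convergence in distribution. The second moment bounds give convergence of expectations. The proof for Q-learning is the same, with one table and with $f_e$ equal to the maximum at the destination. ∎

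### B.3 Proof of Theorem 3

Take $\delta=\varepsilon/3$ and $m=(1+\delta)\ell$, so that $(1-\varepsilon)m<(1-2\delta)\ell$. By (6), for all large $N$ and all $K\le N/2$,
$$
\begin{aligned}
&\mathbb EW>(1-\varepsilon)m,\qquad &&P\big(W>(1-\varepsilon)m\big)>1-\varepsilon,\\
&\mathbb EW_Q<m, &&P(W_Q<m)>1-\varepsilon .
\end{aligned}
$$
Fix such a network. We claim that, for some $\eta>0$, the same four inequalities hold for $\bar Q_t(x)/\sigma_\alpha$ and $Q^{(\alpha)}_t(x)/\sigma_\alpha$, for all $\alpha\in(0,1]$ and all $t\ge1/(\alpha\eta^2)$. Otherwise there would be a violating sequence with $\eta\to0$ and $\eta\alpha t\to\infty$, contradicting Lemma 2. Taking $\nu=\nu_\eta$ proves the theorem. ∎

## C. Proof of the Upper Bounds

We use a standard smooth Lyapunov argument, in the style of Chen et al. (2020).

**Lemma 3.** *Let $Z_t\in\mathbb R^d$ be adapted to a filtration $(\mathcal F_t)$, with $Z_0=0$. Suppose that step $t$ changes only coordinate $e_t$, which is independent of $\mathcal F_t$ and has a law $\nu$ with full support. Suppose also that*
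$$
|Z_{t+1}(e_t)|\le\big|(1-\beta)Z_t(e_t)+\beta(g_t+\xi_t)\big|,
$$
*where $|g_t|\le\gamma\|Z_t\|+c$, $\ \mathbb E[\xi_t\mid\mathcal F_t,e_t]=0$ and $\mathbb E\xi_t^2\le v$. Then $\sup_t\mathbb E\|Z_t\|^2\le C(c^2+\beta v)$ for $0<\beta\le\beta_0$, where $C$ and $\beta_0$ depend only on $d$, $\gamma$ and $\nu$.*

*Proof.* Choose $p\ge2$ with $\lambda=1-\gamma d^{1/p}>0$, and put $V(z)=(\sum_e\nu_e^{-1}|z_e|^p)^{2/p}$. Smoothness of the squared $\ell_p$ norm (Beck, 2017, Chapter 5), after rescaling coordinates, states that
$$
V(z+h)\le V(z)+\langle\nabla V(z),h\rangle+(p-1)V(h).
$$
Apply it with $z=Z_t$ and $h=\beta(g_t+\xi_t-z_{e_t})\mathbf 1_{e_t}$, noting that $V(Z_{t+1})\le V(z+h)$.

The linear term vanishes when $z=0$. Otherwise, by Hölder's inequality, its conditional expectation is at most
$$
2\beta V(z)^{1-p/2}\sum_e|z_e|^{p-1}\big(\gamma\|z\|+c-|z_e|\big)
\le2\beta V(z)^{1-p/2}\|z\|_p^{p-1}\big(d^{1/p}c-\lambda\|z\|_p\big).
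$$
By equivalence of norms and Young's inequality, this is at most $-2\kappa\beta V(z)+C\beta c^2$ for some $\kappa>0$. Also, $\mathbb EV(h)\le C\beta^2(\mathbb EV(Z_t)+c^2+v)$. For small $\beta$, it follows that
$$
\mathbb EV(Z_{t+1})\le(1-\kappa\beta)\,\mathbb EV(Z_t)+C\beta(c^2+\beta v).
$$
Iterating proves the lemma. ∎

**Proof of Theorem 4.** (a) Run Q-learning with step size $\alpha$ on only the transitions assigned to table $A$. Since $y^A\le\max_iA_i$, induction shows that this table dominates $Q^A_t$ entrywise. Its expectation at $x$ is $\mathbb E\phi(n_t)$, where $\phi(n)=\mathbb EQ^{(\alpha)}_n(x)$ and $n_t$ is binomial with parameters $t$ and $1/2$. Hence $\limsup_t\mathbb EQ^A_t(x)\le\limsup_n\phi(n)$. The same holds for table $B$.

(b) We apply Lemma 3 three times.

First take $Z_t=(Q^A_t,Q^B_t)$ with step size $\alpha$. Let $\xi_t$ be the centered reward, and let $g_t$ be the mean reward plus the discounted target. This gives $\mathbb E\|(Q_t^A,Q_t^B)\|^2\le C$.

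Now put $\beta=\alpha/2$, $D_t=Q^A_t-Q^B_t$ and $\bar y=(y^A+y^B)/2$, with the targets evaluated at $s_t'$. Let $\zeta_t=1$ if table $A$ is updated, and $\zeta_t=-1$ otherwise. At the pair $x_t$,
$$
D_{t+1}=(1-\beta)D_t+\beta\big[\gamma(y^A-y^B)+2\zeta_t(r_t+\gamma\bar y-\bar Q_t)\big].
$$
The coin is independent of the past, the transition and the tie-breaking. So Property 1(ii) and Lemma 3, with $c=0$, give $\mathbb E\|D_t\|^2\le C\alpha$.

Finally, at the pair $x_t$,
$$
\bar Q_{t+1}=(1-\beta)\bar Q_t+\beta(r_t+\gamma\bar y+\xi_t),\qquad
\xi_t=\tfrac12\zeta_t\big(\gamma(y^A-y^B)-D_t(x_t)\big).
$$
Here $\xi_t$ is conditionally centered and $|\xi_t|\le\|D_t\|$. Since $K>N/2$, Property 1(iii) gives $\bar y\le\max_i\bar Q_t(s_t',i)$. Hence $\Delta_t=(\bar Q_t-Q^{(\beta)}_t)^+$ satisfies
$$
\Delta_{t+1}(x_t)\le\big|(1-\beta)\Delta_t(x_t)+\beta(\gamma\|\Delta_t\|+\xi_t)\big|.
$$
Lemma 3, with $c=0$ and $v=C\alpha$, gives $\mathbb E\|\Delta_t\|^2\le C\alpha^2$. This proves (b).

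If both targets are clipped by $\max_i(A_i+B_i)/2$, the bound on $\bar y$ holds for every $K$. The bound on $|y^A-y^B|$ follows from the first part of Property 1(ii), so the same proof applies. ∎
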